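# A Sharp Correlation Threshold for Greedy Sparse Nonparametric Regression under Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a greedy forward search can learn *every* $r$-sparse $\beta$-Hölder function of $p$ covariates, pure interactions included. With independent covariates it cannot. We show that correlation changes the answer. Assume that $r$ is fixed, the noise is Gaussian with constant variance, the covariates follow a known equicorrelated Gaussian copula, and $\log p=n^{o(1)}$. For every correlation $\rho\in(0,1)$, a new algorithm called factor forward regression converges at a polynomial rate, uniformly over the class, in time linear in $p$. If $0<\rho<\rho_*\approx0.36$ and $r$ exceeds a constant depending on $\rho$ and $\beta$, it attains the minimax rate $n^{-2\beta/(2\beta+r)}$ exactly. The threshold is sharp. For $\rho>\rho_*$, large $r$ and $p\to\infty$, no stepwise procedure with bounded look-ahead and $o(p)$ steps attains this rate, whatever score it uses. In that regime we determine the best stepwise exponent to first order in $r$.

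## 1 Introduction

There are two main ways to fit a regression function that depends on $r$ out of $p$ variables but has no further structure: *exhaustive search* and *greedy search*. The statistical limits of the first are well understood [7, 17], but it visits about $p^r$ models. The second visits only $rp$. Liu and Chen [13] proposed a greedy method for this problem, generalized forward regression (GFR). They gave no theory for it, and studied it by simulation on compound symmetry designs, where its variable selection deteriorated as the correlation grew.

Existing guarantees for fast methods come with substantial restrictions. Rodeo [12] and the local lasso [4] allow $p$ to be at most logarithmic in $n$. For larger $p$, one usually assumes that some missing variable is always visible on its own. Examples are the staircase property [1, 15], sufficient impurity decrease [6], and the signal condition for FOCI [3]. Smoothed analysis instead perturbs the design at random after the function has been chosen [5, 8, 11]. The common obstacle is a function such as $\cos(2\pi\sum_{j\in S}x_j)$. Under the uniform design it is independent of every proper subset of its variables, and statistical query algorithms need $p^{\Omega(r)}$ resources to learn it [10].

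The closest worst-case result is that of Arpe and Mossel [2]. They learn every Boolean function of $r$ variables in time polynomial in $p$, given samples from $r$ product distributions with different biases. Their tool is Russo's formula: if an expectation changes with the bias, then some single variable is correlated with the function. A common latent factor supplies a continuum of such biases within one design, and we build on their idea. Their proof counts roots of a polynomial of degree $r$, and has no counterpart for continuous covariates. Indeed, the sign of $X_1-X_2$ has the same law for every value of the factor.

This paper shows that smoothness limits how well a function can hide in this way, and finds the limit. We assume fixed $r$, homoscedastic Gaussian noise and a known one-factor Gaussian copula. The contributions are as follows.

(i) We give a forward algorithm, factor forward regression (FFR), whose cost is linear in $p$. If the loadings are bounded away from $0$ and $\pm1$, it has a polynomial rate over the whole sparse Hölder ball and, with high probability, selects no irrelevant variable.

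(ii) Under equicorrelation $0<\rho<\rho_*\approx0.36$, FFR is exactly minimax once $r$ is large and $\log p=n^{o(1)}$. To our knowledge, no algorithm with cost $p^{o(r)}$ was known to attain the minimax rate over the full class under any design with a density.

(iii) We prove a lower bound for all stepwise procedures with bounded look-ahead and $o(p)$ steps, with no complexity assumption. It shows that $\rho_*$ cannot be improved and that the exponent of FFR is optimal among them to first order in $r$.

Section 2 fixes the model. Section 3 describes FFR, and Section 4 defines the class of stepwise procedures. Section 5 contains the theorems and their proofs, and Section 6 discusses their scope.

## 2 Sparse Nonparametric Learning with a Common Factor

We observe $n$ independent copies $(X^i,Y^i)$ of
$$Y=m(X)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }X\in[0,1]^p .$$
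The class $\mathcal F$ consists of the functions $m(x)=m(x_S)$ with $|S|\le r$ that lie in the Hölder ball of smoothness $\beta>0$ and radius $L$. That is, all derivatives of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We take $S$ to be minimal. The loss is $\|\widehat m-m\|^2$ in $L_2(P_X)$.

The covariates have uniform marginals and follow a one-factor Gaussian copula:
$$X_j=\Phi(Z_j),\qquad Z_j=\lambda_jU+\tau_jW_j,\qquad \tau_j^2=1-\lambda_j^2. \tag{1}$$
Here $U,W_1,\dots,W_p$ are independent, unobserved standard normals. The loadings are known and satisfy $0<\rho_-\le\lambda_j^2\le\rho_+<1$. Put
$$\iota=\rho_+/(1-\rho_+),\qquad \Lambda=\iota/\rho_- .$$
*Equicorrelation* means $\lambda_j=\sqrt\rho$ for all $j$, so that $\Lambda=1/(1-\rho)$.

The design density of $X_S$ is bounded above and below on interior cubes. Hence no estimator has worst-case risk of smaller order than $n^{-2\beta/(2\beta+r)}$, even when $S$ is known [14].

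Constants $c,C$ may depend on $r,\beta,L,\sigma,\rho_\pm$ and on fixed auxiliary parameters, but not on $n$, $p$ or $m$.

## 3 Factor Forward Regression

FFR differs from GFR in three ways. It conditions on the factor. It uses $Y^2$ as well as $Y$, since transformed responses can reveal more [10]. It also *tests* for a gain with a quadratic statistic, which takes fewer observations than estimating the regression function [7, 9].

**The factor.** For each observation, draw $U^i$ from the Gaussian conditional law of $U$ given $Z^i$, and set $W_j^i=(Z^i_j-\lambda_jU^i)/\tau_j$. Since $Y$ depends on $(U,W)$ only through $Z$, the augmented data have exactly the law of $(X,Y,U,W)$. We therefore treat $U$ as observed.

**The gain.** Given a tuning parameter $d$, let
$$h=\Big(\frac{\log(np)}n\Big)^{1/d},\qquad R=h\lceil h^{-1}\log(1/h)\rceil,\qquad D=\lceil d\rceil .$$
Let $A$ be an active set of size $k$, and let $f$ be the density of $(Z_A,U)$. Divide $[-R,R]^{k+1}$ into cells of side $h$. On each cell take the tensor Legendre polynomials $g$ of degree at most $D$ in each coordinate, orthonormal for Lebesgue measure and zero off the cell. Let $f_g$ be the value of $f$ at the center of that cell.

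For $j\notin A$, let $\xi_j$ be the vector with entries
$$YW_j\,\frac{\sqrt{f_g}\,g(Z_A,U)}{f(Z_A,U)}\qquad\text{and}\qquad Y^2W_j\,\frac{\sqrt{f_g}\,g(Z_A,U)}{f(Z_A,U)},$$
as $g$ ranges over all these polynomials. The gain of $j$ is $\Delta_j(A)=|\mathbf E\xi_j|^2$.

To estimate it, form $2\lceil8\log(np)\rceil$ disjoint blocks of the largest possible common size $n_0$, and pair them up. For each pair, compute the inner product of the two block means of $\xi_j$. Let $\widehat\Delta_j(A)$ be the median of these inner products.

**The final fit.** Put $H=n^{1/(2\beta+r)}$. For $y\in\mathbf Z^k$ with $|y|\le\log n$, divide $y+[0,1)^k$ into $\lceil H/(1+|y|)^2\rceil^k$ equal cells. Take Legendre polynomials $g$ on these cells as above. With $f_A$ the density of $Z_A$, set
$$\widehat m_A(z)=\sum_g g(z)\,\frac1n\sum_{i=1}^n\frac{Y^ig(Z_A^i)}{f_A(Z^i_A)} .$$
For $A=\emptyset$ this is the sample mean.

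---

**Input:** $\{(X^i,Y^i)\}_{i=1}^n$, the loadings, and $r,\beta,L,d$

  draw $U^1,\dots,U^n$ and let $A=\emptyset$

  **for** $k=0,1,\dots,r-1$

    let $j^{(k)}=\arg\max_{j\notin A}\widehat\Delta_j(A)$, breaking ties at random

    **if** $\widehat\Delta_{j^{(k)}}(A)\le\eta_k:=R^rh^{d-(k+1)/2}$ **then break**

    let $A=A\cup\{j^{(k)}\}$

  **end for**

**Output:** $\widehat S=A$ and $\widehat m(x)=\widehat m_A(\Phi^{-1}(x_A))$, clipped to $[-L,L]$

---

Figure 1: THE FACTOR FORWARD REGRESSION ALGORITHM

Each $\xi_j^i$ has boundedly many nonzero entries. After sorting the observations by cell, one candidate costs $O(n)$ operations. The total is $O(np+n\log n)$ arithmetic operations and evaluations of standard functions.

## 4 General Stepwise Procedures

A *stepwise procedure of width $K$ and length $M$* is given the responses, the factor values $U^i$ and a random seed. At each step it chooses a score function, which may depend arbitrarily on these and on the data columns already picked. It evaluates the score on every ordered $K$-tuple of unpicked columns and picks a maximizer, breaking ties uniformly at random. The score sees the entries of the $K$ columns but not their indices. After at most $M$ steps the procedure outputs any estimate that is a function of the picked coordinates.

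A score may ignore columns picked earlier, so backward steps are covered. The class contains both algorithms of [13], their forward-backward versions, and FOCI [3]. Under equicorrelation it contains FFR, with $K=1$. Tan, Klusowski and Balasubramanian [15] study an analogous class of greedy trees, and Lemma 4 below adapts their coupling and symmetry argument.

## 5 Theoretical Properties

The results are expressed through
$$\Gamma(\Lambda)=\max_{0<s<1}\frac{s^2+2\Lambda s(1-s^2)\operatorname{artanh}s}{1+s^2},\qquad \rho_*=1-\max_{0<s<1}2s(1-s^2)\operatorname{artanh}s\approx0.36 .$$
Under equicorrelation, $\Gamma<1$ if $\rho<\rho_*$ and $\Gamma>1$ if $\rho>\rho_*$.

For $0\le k<r$, let $a_k=1+k\iota$ and $b_k=(r-k)\iota$, and define $\ell_k>0$ by $\sinh^2\ell_k=a_k/(2b_k)$. Set
$$d^+=\max_{0\le k<r}\Big\{\frac{k+1}2+\inf_{0<\theta<1}\frac{4\beta+(r-k)\Lambda\tanh(\ell_k)(e^{2\theta\ell_k}-1)}{\theta}\Big\}. \tag{2}$$

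**Theorem 1.** *Assume the model of Section 2, fix $d>d^+$, and suppose that $\log(np)/n$ is below a sufficiently small constant. Then FFR satisfies*
$$\sup_{m\in\mathcal F}\mathbf E\|\widehat m-m\|^2\le C\Big\{n^{-2\beta/(2\beta+r)}+\Big(\frac{\log(np)}n\Big)^{2\beta/d}\Big\}.$$
*With probability at least $1-1/n$, we have $\widehat S\subset S$, and $\widehat S$ contains every $j\in S$ with $\mathbf E\operatorname{Var}(m(X)\mid X_{S\setminus j})>Ch^{2\beta}$. Moreover, $d^+\le\Gamma(\Lambda)r+O(\sqrt r)$ as $r\to\infty$ with $\beta,\rho_\pm$ fixed.*

For the converse, fix $K$ and assume $r\ge2K+3$. Let
$$d^-=\max\Big\{\frac k2+4w\Lambda\,\ell\tanh\ell\ :\ k,w\ge1\text{ integers},\ k+2w+2K=r,\ \sinh^2\ell=\frac k{4w}\Big\}.$$

**Theorem 2.** *Assume equicorrelation $\rho\in(0,1)$, and let $p\to\infty$ with $n$. Fix $0<d<d^-$. Every stepwise procedure of width $K$ and length $o(p)$ satisfies, for large $n$,*
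$$\sup_{m\in\mathcal F}\mathbf E\|\widehat m-m\|^2\ge c\,n^{-2\beta/d}.$$
*Moreover, $d^-\ge\Gamma(\Lambda)(r-2K)-O(1)$ as $r-2K\to\infty$. If instead $\rho=0$ and $r>K$, the worst-case risk is bounded away from zero.*

Together the theorems give three regimes.

**Corollary 1.** *Assume equicorrelation, $p\to\infty$ and $\log p=n^{o(1)}$. Consider stepwise procedures of fixed width $K$ and length $o(p)$.*

*(a) If $\rho=0$ and $r>K$, none of them is uniformly consistent over $\mathcal F$.*

*(b) If $0<\rho<\rho_*$ and $r\ge r_0(\rho,\beta)$, then FFR with $d^+<d<2\beta+r$ attains the minimax rate $n^{-2\beta/(2\beta+r)}$.*

*(c) If $\rho>\rho_*$, the infimum of those $d$ for which one of them has worst-case risk $O(n^{-2\beta/d})$ is $\Gamma(\Lambda)r+O(\sqrt r)$. For large $r$ this exceeds $2\beta+r$.*

In case (b), the values $r<r_0$ can be handled by fitting $\widehat m_A$ on every $r$-subset and choosing by hold-out validation [16]. So for fixed $\beta$ and $0<\rho<\rho_*$, the minimax rate is attainable for *all* $r$ in time polynomial in $p$, with a degree that does not depend on $r$.

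The mechanism is as follows. When $|U|$ is large, the missing variables crowd into a corner of the cube, and smoothness forces the conditional variance of $m$ to collapse. A conditional moment of $Y$ must therefore change with $U$. Such extreme values of $U$ are rarely observed, but conditional moments are analytic in $U$, so the change leaves a trace at typical values. The two terms in (2) are the costs of testing in $k+1$ dimensions and of this extrapolation. FFR is minimax when their sum is less than $2\beta+r$, the cost of estimation.

### 5.1 Collapse and extrapolation

Throughout, $h$ is small and $t=(2\log(1/h)/\rho_-)^{1/2}$. Fix $A\subsetneq S$ with $|A|=k$, and let $B=S\setminus A$. Write $\widetilde m$ for $m$ as a function of $Z_S$. It is Hölder on all of $\mathbf R^{S}$, because $\Phi$ has bounded derivatives. Let $\mathbf E_u$ denote expectation over $Z_B$ given $U=u$, and put
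$$v(z,u)=\operatorname{Var}\big(\widetilde m(z,Z_B)\mid U=u\big).$$

**Lemma 1.** *Fix $\gamma\in(0,1)$. If $t\le u_1\le R^2$ and $u_2=u_1+\gamma t$, then*
$$v(z,u_2)\le\tfrac12v(z,u_1)+Ch^{2\beta}\quad\text{for all }z.$$
*The same holds with $(-u_1,-u_2)$ in place of $(u_1,u_2)$.*

**Proof.** By reflecting coordinates, assume $\lambda_j>0$ for $j\in B$. First consider a function $g$ of one coordinate $X_j$, in the Hölder ball of radius $2L$. Put $y=\lambda_ju_1$ and $\delta=1-\Phi(y)\le h$. Let $P$ be the Taylor polynomial of $g$ at $1$, so that $|g-P|\le Ch^\beta$ on $[1-\delta,1]$.

We use the inequality $1-\Phi(y+x)\le e^{-yx}\delta$ for $x\ge0$. It shows that $X_j\in[1-\delta,1-\delta/2]$ implies $Z_j\in[y,y+1]$. On that range $\Phi'\le2y\delta$, and the density of $Z_j$ under $u_1$ is at least $c$. So the density of $X_j$ under $u_1$ is at least $c/(R^2\delta)$ on $[1-\delta,1-\delta/2]$. Equivalence of norms on polynomials of bounded degree gives
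$$P_{\max}^2:=\sup_{[1-\delta,1]}P^2\le CR^2\,\mathbf E_{u_1}g^2+Ch^{2\beta}.$$

Under $u_2$, the mean of $Z_j$ exceeds $y$ by $x_0\ge\gamma(2\log(1/h))^{1/2}$. On $\{Z_j\le y\}$, the likelihood ratio of $u_2$ to $u_1$ is at most $e^{-x_0^2/2}\le h^{\gamma^2}$. This event therefore contributes at most $2h^{\gamma^2}(\mathbf E_{u_1}g^2+P_{\max}^2)$ to $\mathbf E_{u_2}(g-g(1))^2$.

On $\{Z_j>y\}$, the bound $|P'|\le CP_{\max}/\delta$ gives
$$|g-g(1)|\le Ch^\beta+CP_{\max}e^{-y(Z_j-y)} .$$
Splitting at $Z_j=y+x_0/2$ shows that $\mathbf E_{u_2}[e^{-2y(Z_j-y)};Z_j>y]\le h^{\gamma^2/4}+h^{2\gamma}$. Combining these bounds,
$$\mathbf E_{u_2}(g-g(1))^2\le h^{\gamma^2/8}\,\mathbf E_{u_1}g^2+Ch^{2\beta},\qquad \mathbf E_{u_2}g^2\le CR^2\,\mathbf E_{u_1}g^2+Ch^{2\beta}. \tag{3}$$

Now let $g=\widetilde m(z,\cdot)-\mathbf E_{u_1}\widetilde m(z,Z_B)$, viewed as a function of $x_B$. The Efron–Stein inequality gives
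$$v(z,u_2)\le\sum_{j\in B}\mathbf E_{u_2}(g-g|_{x_j=1})^2.$$
In the $j$th term, apply the first bound in (3) to coordinate $j$, and then the second to each remaining coordinate. The result is
$$v(z,u_2)\le Ch^{\gamma^2/8}R^{2r}\{v(z,u_1)+h^{2\beta}\}+Ch^{2\beta},$$
and $h^{\gamma^2/8}R^{2r}\to0$. ∎

Let $h_q$ be the orthonormal Hermite polynomials for $N(0,1)$, and let $\psi_q=h_q\sqrt{\Phi'}$. These functions are orthonormal in $L_2(\mathbf R)$ and satisfy $\int x^2\psi_q^2=2q+1$. Hence $\|\psi_q\|_1\le C\sqrt{q+1}$. Mehler's formula states that, for $\ell>0$,
$$\sum_{q\ge0}e^{-q\ell}\psi_q(x)\psi_q(y)=c_\ell\exp\Big\{-\frac{x^2+y^2}{4\tanh\ell}+\frac{xy}{2\sinh\ell}\Big\}.$$
Taking $x=y$ and $\ell=2\ell'$ gives, for every $\ell'>0$,
$$|\psi_q(x)|\le C_{\ell'}\exp\{q\ell'-x^2\tanh(\ell')/4\}. \tag{4}$$

The next lemma drives both theorems.

**Lemma 2.** *Let $a,b>0$ and $\sinh^2\ell=a/(2b)$, and put $\alpha=(2b\tanh\ell)^{1/2}$. Let $G:\mathbf R\to\mathbf C$ satisfy $|G|\le C$. Define*
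$$F(u)=\mathbf E\,G(u+N(0,1/b)),\qquad \|F\|_a^2=\mathbf E|F(N(0,1/a))|^2,\qquad \widehat G_q=\int G(\zeta)\psi_q(\alpha\zeta)\,d\zeta .$$

*(a) For fixed $\theta\in(0,1)$ and all $u$,*
$$|F(u)|\le C\|F\|_a^\theta\exp\{\tfrac14bu^2\tanh(\ell)(e^{2\theta\ell}-1)\}.$$

*(b) For fixed $\gamma\in(0,1)$, if $\widehat G_q=0$ for all $q<N$, then $|F(u)|\le Ce^{-(1-\gamma)N\ell}e^{au^2/4}$.*

**Proof.** Let $\bar\alpha=(a/\tanh\ell)^{1/2}$. With $x=\bar\alpha u$ and $y=\alpha\zeta$, the exponent in Mehler's formula equals $-au^2/4-b(\zeta-u)^2/2$. Thus
$$F(u)=c\,e^{au^2/4}\sum_qe^{-q\ell}\,\widehat G_q\,\psi_q(\bar\alpha u),\qquad|\widehat G_q|\le C\sqrt{q+1}.$$
Part (b) follows from (4) with $\ell'=\gamma\ell/2$.

For (a), Parseval's identity gives $e^{-q\ell}|\widehat G_q|\le C\|F\|_a$. Interpolating the two bounds on $\widehat G_q$,
$$e^{-q\ell}|\widehat G_q|\le C\|F\|_a^\theta\, e^{-(1-\theta)q\ell}\sqrt{q+1}.$$
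For any $0<\ell'<(1-\theta)\ell$, summing with (4) yields
$$|F(u)|\le C\|F\|_a^\theta\exp\Big\{\frac{au^2}4\Big(1-\frac{\tanh\ell'}{\tanh\ell}\Big)\Big\}.$$
At $\ell'=(1-\theta)\ell$, the inequality $\cosh((1-\theta)\ell)>e^{-\theta\ell}\cosh\ell$ gives
$$a\Big(1-\frac{\tanh\ell'}{\tanh\ell}\Big)=\frac{2b\sinh\ell\,\sinh\theta\ell}{\cosh((1-\theta)\ell)}<b\tanh(\ell)(e^{2\theta\ell}-1).$$
The inequality is strict, so it also holds for a slightly smaller $\ell'$. ∎

### 5.2 Proof of Theorem 1

The main step shows that unexplained variance always produces a gain for some single variable.

**Proposition 1.** *Fix $\theta,\gamma\in(0,1)$, and let $\nu=\frac12(1+\gamma)^2(r-k)\Lambda\tanh(\ell_k)(e^{2\theta\ell_k}-1)$. For every $m\in\mathcal F$ and every $A\subsetneq S$ with $|A|=k$,*
$$\mathbf E\operatorname{Var}(m(X)\mid X_A)\le Ch^{2\beta}+Ch^{-\nu}\Big(\max_{j\in S\setminus A}\Delta_j(A)+h^{2D}\Big)^{\theta/2}.$$

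**Proof.** *Step 1: local moments.* For $j\in B$, define the $\mathbf R^2$-valued function
$$\varphi_j(z,u)=\mathbf E_u\big[(\widetilde m,\widetilde m^2)(z,Z_B)\,W_j\big].$$
Let $\Pi$ be the Lebesgue projection onto the polynomials of a cell. The noise adds only the constant $\sigma^2$ to $\mathbf E[Y^2\mid X,U]$, and $W_j$ is centered and independent of $(Z_A,U)$. Therefore
$$\Delta_j(A)=\sum_{\text{cells}}f(\text{center})\int_{\text{cell}}|\Pi\varphi_j|^2. \tag{5}$$

Fix a cube $Q$ of the grid on $[-R,R]^k$, with center $z_Q$. (For $k=0$ there is one trivial cube.) Let $P_1,P_2,\dots$ be its finitely many Legendre polynomials, now normalized for the uniform average $\operatorname{avg}_Q$. Put
$$F_0(u)=\operatorname{avg}_Q\mathbf E_u\widetilde m^2,\qquad F_q(u)=\operatorname{avg}_Q P_q\,\mathbf E_u\widetilde m\quad(q\ge1),\qquad V=F_0-\sum_{q\ge1}F_q^2 .$$
The map $z\mapsto\mathbf E_u\widetilde m$ is Hölder, and $D\ge d^+>\beta$. Hence, uniformly in $u$,
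$$V(u)=\operatorname{avg}_Qv(\cdot,u)+O(h^{2\beta}). \tag{6}$$
The score of $Z_B$ with respect to $u$ is $\sum_{j\in B}\lambda_jW_j/\tau_j$. With $\Pi^z$ the projection in $z$ alone, this gives
$$\sum_{q\ge0}F_q'(u)^2\le C\sum_{j\in B}\operatorname{avg}_Q|\Pi^z\varphi_j(\cdot,u)|^2. \tag{7}$$

*Step 2: one cube.* Let $\mu_Q$ be the law of $U$ given $Z_A=z_Q$. It is normal, with precision in $[1,a_k]$ and mean $u_Q=O(R)$. Put
$$\delta_Q^2=\sum_q\int (F_q')^2d\mu_Q,\qquad\bar F_q=\int F_q\,d\mu_Q .$$
By the Gaussian Poincaré inequality, $\int(F_q-\bar F_q)^2d\mu_Q\le\delta_Q^2$. Up to a constant, the same bound holds under $N(u_Q,1/a_k)$, whose density is at most $\sqrt{a_k}$ times that of $\mu_Q$.

The family of laws of $Z_B$ given $U=u$ has a sufficient statistic with law $N(u,1/b)$, where $b=\sum_{j\in B}\lambda_j^2/\tau_j^2\le b_k$. So $F_q-\bar F_q$ is a bounded function convolved with $N(0,1/b_k)$. Lemma 2(a), centered at $u_Q$, gives
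$$|F_q(u)-\bar F_q|\le Ch^{-\nu}\delta_Q^\theta\qquad\text{for }|u-u_Q|\le(1+\gamma)t .$$
The $F_q$ are bounded. So on this interval $V(u)=\bar V+O(h^{-\nu}\delta_Q^\theta)$, where $\bar V=\bar F_0-\sum_{q\ge1}\bar F_q^2$.

Suppose $u_Q\ge0$; the other case is symmetric. The points $u_1=\max(t,u_Q)$ and $u_2=u_1+\gamma t$ both lie in the interval. Lemma 1 and (6) then give $\bar V\le\frac12\bar V+C(h^{2\beta}+h^{-\nu}\delta_Q^\theta)$. Also $\int V\,d\mu_Q\le\bar V$ by Jensen's inequality. Thus
$$\int\operatorname{avg}_Qv(\cdot,u)\,d\mu_Q(u)\le C(h^{2\beta}+h^{-\nu}\delta_Q^\theta). \tag{8}$$

*Step 3: summing over cubes.* Let $\pi_Q=h^kf_A(z_Q)$, so that $\sum_Q\pi_Q\le C$. The gradient of $\log f$ is $O(R)$ on $[-R,R]^{k+1}$, so $f$ varies by a bounded factor on each cell. The region outside the box contributes $O(e^{-cR^2})$, which is smaller than any power of $h$. By (8) and Jensen's inequality,
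$$\mathbf E\,v(Z_A,U)\le Ch^{2\beta}+Ch^{-\nu}\Big(\sum_Q\pi_Q\delta_Q^2\Big)^{\theta/2}.$$
Each $u$-derivative of $\varphi_j$ is uniformly bounded, since it falls on a Gaussian density. Hence $|\Pi^z\varphi_j-\Pi\varphi_j|\le Ch^{D+1}$. Together with (5) and (7), this gives
$$\sum_Q\pi_Q\delta_Q^2\le C\sum_{j\in B}\Delta_j(A)+Ch^{2D}.$$

*Step 4: removing the factor.* Let $F(u)=\mathbf E_u\widetilde m(z,Z_B)$. The Cauchy–Schwarz inequality with the score gives $F'(u)^2\le b_kv(z,u)$. By the Poincaré inequality for $U$ given $Z_A$, we obtain $\mathbf E\operatorname{Var}(m\mid X_A)\le(1+b_k)\,\mathbf E\,v(Z_A,U)$. ∎

**Lemma 3.** *With probability at least $1-1/n$, for all $A\subset S$ with $|A|<r$ and all $j\notin A$,*
$$|\widehat\Delta_j(A)-\Delta_j(A)|\le\tfrac12\Delta_j(A)+\tfrac12\eta_{|A|}.$$

**Proof.** We have $\mathbf E[(Y^2+Y^4)W_j^2\mid Z_A,U]\le C$, and $f_g/f\le C$ on the cell of $g$. By orthonormality, the covariance matrix $\Sigma$ of $\xi_j$ has operator norm at most $C$. Its dimension is $N\le C(R/h)^{k+1}$, where $k=|A|$.

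The inner product of two block means has expectation $\Delta=\Delta_j(A)$. Its variance is
$$\frac{\operatorname{tr}\Sigma^2}{n_0^2}+\frac{2\,\mathbf E\xi_j^T\,\Sigma\,\mathbf E\xi_j}{n_0}\le C\Big(\frac N{n_0^2}+\frac\Delta{n_0}\Big).$$
By Chebyshev's inequality, it lies within $\Delta/2+C\sqrt N/n_0$ of $\Delta$ with probability at least $7/8$. Since $1/n_0\le Ch^d$, we have $C\sqrt N/n_0\le\eta_k/2$ for small $h$. By Hoeffding's inequality, the median fails with probability at most $(np)^{-2}$. A union bound over at most $2^rp$ pairs $(A,j)$ finishes the proof. ∎

**Selection.** Work on the event of Lemma 3. If $A\subset S$ and $j\notin S$, then $W_j$ is independent of $(Y,Z_A,U)$, so $\Delta_j(A)=0$ and $j$ is not added. By induction, $\widehat S\subset S$.

Suppose that FFR stops at $A\ne S$ with $|A|=k$. Then $\Delta_j(A)\le3\eta_k$ for all $j\in S\setminus A$. Since $d>d^+$, we can fix $\theta$ and $\gamma$ with $(4\beta+2\nu)/\theta<d-(k+1)/2$. Proposition 1 then gives
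$$\mathbf E\operatorname{Var}(m(X)\mid X_{\widehat S})\le Ch^{2\beta}, \tag{9}$$
where the expectation is over a new $X$. This is trivial if $\widehat S=S$. The selection claim follows, because conditioning on fewer variables cannot decrease the expected conditional variance.

**Estimation.** For $A\subset S$, let $m_A(z)=\mathbf E[m(X)\mid Z_A=z]$. This function is Hölder with a bounded constant, since $Z_B$ is a bounded linear map of $Z_A$ plus independent noise. The coefficients of $\widehat m_A$ are unbiased for $\int m_Ag$.

The fit uses at most $CH^r$ cells, because $\sum_{y\in\mathbf Z^k}(1+|y|)^{-2k}<\infty$. The density $f_A$ varies by a bounded factor on each cell. So the integrated variance is at most $CH^r/n=CH^{-2\beta}$. The integrated squared bias is at most
$$C\sum_y\mathbf P\big(Z_A\in y+[0,1)^k\big)\Big(\frac{(1+|y|)^2}H\Big)^{2\beta}+Ce^{-c\log^2n}\le CH^{-2\beta}.$$
On the event of Lemma 3, (9) gives $\|\widehat m-m\|^2\le2\sum_{A\subset S}\|\widehat m_A-m_A\|^2+Ch^{2\beta}$. The complement contributes at most $4L^2/n$ to the risk. This proves the risk bound.

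**The exponent.** Put $k'=k+1/\iota$, $r'=r+1/\iota$ and $s=\tanh\ell_k$. Then
$$k'=\frac{2r's^2}{1+s^2},\qquad r-k=\frac{r'(1-s^2)}{1+s^2},\qquad(r-k)\ell_k^2\le(r-k)\sinh^2\ell_k=\frac{k'}2 .$$
Take $\theta=r^{-1/2}$. Since $\ell_k=O(\log r)$, we have $e^{2\theta\ell_k}-1\le2\theta\ell_k+4\theta^2\ell_k^2$ for large $r$. The $k$th term of (2) is therefore at most
$$k'/2+2\Lambda(r-k)s\ell_k+O(\sqrt r)\le\Gamma(\Lambda)r'+O(\sqrt r).\qquad∎$$

### 5.3 Proof of Theorem 2

We first reduce the problem to the indistinguishability of small groups of columns.

**Lemma 4.** *Suppose that the covariates are i.i.d. given $U$. Let $m$ be drawn from a prior on functions of $x_{A\cup B}$, where $A,B$ are disjoint and $|A\cup B|\le r$. For $J\subset B$, call the sample with the columns $B\setminus J$ deleted the reduced sample. Suppose that, whenever $|J|\le K$, its law is within total variation $\delta$ of a reference law with the same covariate distribution, under which the responses are independent of the columns outside $A$ given $(U,X_A)$. Then a stepwise procedure of width $K$ and length $M$ picks a column of $B$ with probability at most $2^r\{\delta+K^2M/(p-r)\}$.*

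**Proof.** Break ties using independent uniform priorities attached to each step and tuple. Suppose that the first picked tuple to meet $B$ meets it in $J$. Then the procedure, run on the sample reduced to $J$, makes the same picks up to that step. Under the reference law, the columns outside $A$ are exchangeable, so each is picked with probability at most $KM/(p-r)$. Sum over $J$. ∎

For $\rho=0$, take $A=\emptyset$, $B=\{1,\dots,K+1\}$ and $m=c_0\cos(2\pi\sum_{j\in B}x_j)$. Lemma 4 applies with $\delta=0$. Every function that ignores $x_B$ has loss at least $c_0^2/2$, which proves the last claim of the theorem.

For $\rho>0$, we need a smooth phase whose law is almost free of $U$. The construction cancels the low-order terms of the expansion in Lemma 2.

**Lemma 5.** *Fix $a>0$ and an integer $L_0\ge1$. Let $b=2\iota$ and $\sinh^2\ell=a/(2b)$, and fix $\kappa_0<4\Lambda\ell\tanh\ell$. For small $h$ there is a smooth $\vartheta:[0,1]^2\to\mathbf R$, whose derivatives of each fixed order $q$ are $O(h^{-q})$, such that*
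$$\big|\mathbf E[e^{\mathrm il\vartheta(X_1,X_2)}\mid U=u]\big|^2\le Ch^{\kappa_0}e^{au^2/2}\qquad\text{for all }u\text{ and }1\le|l|\le L_0 .$$

**Proof.** Put $\zeta=(Z_1+Z_2)/(2\sqrt\rho)$ and $y=(Z_1-Z_2)/\sqrt{2(1-\rho)}$. Given $U=u$, these are independent, with laws $N(u,1/b)$ and $N(0,1)$. Fix a small $\gamma>0$. Let $\chi_1,\chi_2$ be smooth even cutoffs with values in $[0,1]$ such that:

- $\chi_1(x)=1$ for $|x|\le1-2\gamma$, and $\chi_1(x)=0$ for $|x|\ge1-\gamma$;
- $\chi_2(x)=1$ for $|x|\le1-4\gamma$, and $\chi_2(x)=0$ for $|x|\ge1-3\gamma$.

*A first approximation.* Define
$$\vartheta_0=2\pi\Phi(y)\,\chi_1\Big(\frac{Z_1}{\sqrt\rho\,t}\Big)\chi_1\Big(\frac{Z_2}{\sqrt\rho\,t}\Big),\qquad G_l(\zeta)=\mathbf E[e^{\mathrm il\vartheta_0}\mid\zeta].$$
If $|\zeta|\le(1-3\gamma)t$ and $|y|\le\gamma\sqrt\rho\,t$, then $\vartheta_0=2\pi\Phi(y)$. Since $\Phi(y)$ is uniform, $G_l(\zeta)=O(e^{-ct^2})$ for such $\zeta$.

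*Cancelling coefficients.* With $\alpha$ as in Lemma 2, let $N=\lceil\alpha^2(1-5\gamma)^2t^2/4\rceil$. Applying (4) with a small $\ell'$ gives
$$|\psi_q(\alpha\zeta)|\le Ce^{-c\zeta^2}\qquad\text{for }q<N\text{ and }|\zeta|\ge(1-4\gamma)t .$$
Consequently, for $q,q'<N$,
$$\int G_l(\zeta)\psi_q(\alpha\zeta)\,d\zeta=O(e^{-ct^2}),\qquad \alpha\!\int\chi_2(\zeta/t)\psi_q(\alpha\zeta)\psi_{q'}(\alpha\zeta)\,d\zeta=\mathbf 1_{q=q'}+O(e^{-ct^2}).$$
As $N=O(t^2)$, the second matrix has a bounded inverse. We can thus choose
$$H_l(\zeta)=\chi_2(\zeta/t)\sum_{q<N}c_{l,q}\psi_q(\alpha\zeta),\qquad c_{l,q}=O(e^{-ct^2}),$$
so that $G_l+H_l$ is orthogonal to $\psi_q(\alpha\,\cdot)$ for all $q<N$. Derivatives of $\psi_q$ of fixed order are bounded by polynomials in $q$. So $H_l$ and each of its derivatives tend to zero uniformly.

*Realizing the correction.* The functions $\cos(2\pi l\Phi(y))$ and $\sin(2\pi l\Phi(y))$, $1\le l\le L_0$, are linearly independent on $(-1,1)$. Hence there are smooth real functions $g_1,\dots,g_{2L_0}$ supported in $(-1,1)$ for which the map
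$$\Psi:\mathbf R^{2L_0}\to\mathbf C^{L_0},\qquad\Psi_l(\mathbf v)=\mathbf E\exp\Big\{\mathrm il\Big(2\pi\Phi(y)+\sum_qv_qg_q(y)\Big)\Big\},$$
has an invertible derivative at $0$. Also $\Psi(0)=0$, and $\Psi$ does not depend on $h$. Using its smooth local inverse, set
$$\mathbf v(\zeta)=\Psi^{-1}(H_1(\zeta),\dots,H_{L_0}(\zeta)),\qquad\vartheta=\vartheta_0+\sum_qv_q(\zeta)g_q(y).$$
The added term is supported where $\vartheta_0=2\pi\Phi(y)$. Therefore $\mathbf E[e^{\mathrm il\vartheta}\mid\zeta]=G_l+H_l$ exactly.

Now apply Lemma 2(b). Since $2N\ell\ge4\Lambda\ell\tanh(\ell)(1-5\gamma)^2\log(1/h)$, the stated bound follows for small enough $\gamma$. Negative $l$ follow by conjugation.

Finally, $\vartheta$ has bounded derivatives in $(Z_1,Z_2)$. It vanishes unless $|Z_1|,|Z_2|\le(1-\gamma)(2\log(1/h))^{1/2}$. On the corresponding range, the $q$th derivative of $\Phi^{-1}$ is $O(h^{-q})$. The chain rule completes the proof. ∎

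**The hard functions.** Let $k,w,\ell$ attain $d^-$, and put $h=n^{-1/d}$. Choose $0<\kappa_0<4\Lambda\ell\tanh\ell$ such that $\kappa=w\kappa_0$ satisfies $k/2+\kappa>d$. Apply Lemma 5 with $a=k\iota/w$, which gives this same $\ell$, and with $L_0=2+\lceil\kappa/\beta\rceil$.

Let $A$ consist of $k$ variables and $B$ of $K+w$ disjoint pairs of further variables. Let $\Theta(x_B)$ be the sum of $\vartheta$ over the pairs. Pack $[1/4,3/4]^k$ with of order $h^{-k}$ cubes $Q$ of side $h$, and let $g_Q$ be a fixed nonzero smooth bump rescaled to $Q$. With independent uniform phases $\omega_Q\in[0,2\pi)$, set
$$m_\omega(x)=c_0h^\beta\sum_Qg_Q(x_A)\cos(\omega_Q+\Theta(x_B)).$$
Its derivatives of order $q$ are $O(c_0h^{\beta-q})$, so $m_\omega\in\mathcal F$ for small $c_0$.

Fix $J\subset B$ with $|J|\le K$, and put $E_l=\mathbf E[e^{\mathrm il\Theta}\mid U,X_J]$. At least $w$ pairs avoid $J$. So $|E_l|^2\le Ch^\kappa e^{k\iota U^2/2}$ for $1\le|l|\le L_0$. Given $X_A\in[1/4,3/4]^k$, the factor $U$ is normal with bounded mean and precision $1+k\iota$. On this set, therefore,
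$$\mathbf E[|E_l|^2\mid X_A]\le Ch^\kappa,\qquad1\le|l|\le L_0 . \tag{10}$$

**Indistinguishability.** For $x_A\in Q$, expand the $N(c_0h^\beta g_Q(x_A)\cos\omega,\sigma^2)$ density as $\sum_lp_l(y)e^{\mathrm il\omega}$. Let $\phi$ be the $N(0,\sigma^2)$ density. The $N(\mu,\sigma^2)$ density equals
$$\phi(y)\sum_q(\mu/\sigma)^qh_q(y/\sigma)/\sqrt{q!}.$$
The function $\cos^q\omega$ has no harmonics of order above $q$, and $p_0\ge c\phi$ by Jensen's inequality. It follows that $\int|p_l|^2/p_0\le(Ch^\beta)^{2|l|}$ for $l\neq0$.

Under the reference law, let $Y$ have density $p_0$ when $X_A$ lies in a cube, and $\phi$ otherwise. For one reduced observation, the likelihood ratio equals $1$ off the cubes. On $\{X_A\in Q\}$ it is
$$\mathcal L_\omega=1+\sum_{l\ne0}\frac{p_l(Y)}{p_0(Y)}\,e^{\mathrm il\omega_Q}E_l .$$
Use (10) for $|l|\le L_0$, and $|E_l|\le1$ for the other terms. Minkowski's inequality gives $\mathbf E_0[(\mathcal L_\omega-1)^2\mid X_A]\le Ch^\kappa$, where $\mathbf E_0$ refers to the reference law.

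For an independent copy $\omega'$ of the phases, write $\mathbf E_0[\mathcal L_\omega\mathcal L_{\omega'}]=1+\sum_QT_Q$, where $T_Q$ is the contribution of $Q$ to $\mathbf E_0[(\mathcal L_\omega-1)(\mathcal L_{\omega'}-1)]$. As functions of the phases, the $T_Q$ are independent, centered and bounded by $Ch^{k+\kappa}$. By Hoeffding's lemma, the $\chi^2$ divergence of the reduced sample from the reference law satisfies
$$1+\chi^2=\mathbf E\Big(1+\sum_QT_Q\Big)^n\le\mathbf E\exp\Big(n\sum_QT_Q\Big)\le\exp(Cn^2h^{k+2\kappa})\to1,$$
because $k+2\kappa>2d$. By Lemma 4, with probability tending to one the procedure picks no column of $B$.

**The loss.** On that event, the loss is at least $\mathbf E\operatorname{Var}(m_\omega\mid U,X_{B^c})$. Apply (10) with $J=\emptyset$ and $l=1,2$. It shows that, given $X_A\in Q$, the expected value of $\operatorname{Var}(\cos(\omega_Q+\Theta)\mid U)$ tends to $1/2$, uniformly in $\omega_Q$. The loss is thus at least $ch^{2\beta}=cn^{-2\beta/d}$.

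**The exponent.** With $s=\tanh\ell$, the expression maximized in $d^-$ equals
$$(r-2K)\,\frac{s^2+2\Lambda s(1-s^2)\operatorname{artanh}s}{1+s^2}.$$
As $w$ varies, $s$ comes within $O(1/(r-2K))$ of the maximizer that defines $\Gamma(\Lambda)$. This proves the bound on $d^-$. ∎

## 6 Conclusions and Discussions

For a known equicorrelated Gaussian copula, homoscedastic Gaussian noise and large fixed $r$, we have determined when greedy search is minimax optimal over the whole sparse Hölder class, except at $\rho=\rho_*$ itself. Independence makes it inconsistent, correlation below $\rho_*$ makes it optimal, and stronger correlation costs a power of $n$. Above the threshold, neither backward steps nor bounded look-ahead improves the leading term of the exponent.

Two of the assumptions cannot simply be dropped.

- **The form of the dependence matters.** The simulations in [13] use $X_j=(W_j+tU)/(1+t)$ with uniform $W_j$ and $U$. In that design the covariates never collapse to a corner. Lemma 4, applied to $c_0\cos(2\pi(1+t)\sum_{j\le K+1}x_j)$, shows that every stepwise procedure of width $K<r$ and length $o(p)$ is inconsistent in the worst case, for every $t\ge0$.
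- **The noise model matters.** Under equicorrelation, a response in $\{-1,1\}$ with mean $c_0\prod_{q\le K+1}(x_{2q-1}-x_{2q})$ is a fair coin given $U$ and any $K$ columns. The same mean function has no population least-squares gain in any $K$ columns, which is why FFR also uses $Y^2$.

The results concern exponents, and we report no experiments. The constants grow with $r$, and the value of $r_0$ given by (2) is at least several hundred when $\beta=2$. For smaller $r$, Theorem 1 still gives variable selection and a polynomial rate in time linear in $p$. It remains open to find the exact stepwise exponent for small $r$, to allow unknown loadings and several factors, and to decide whether the gap above $\rho_*$ persists for all polynomial-time algorithms.
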